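# GENERALIZED RESOLUTION AND THE LENGTH OF PROOFS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hooker's generalized resolution applies cancellation and circulant sums to clauses asserting that at least a given number (the degree) of literals are true. We determine how much it can shorten a proof. If a set of ordinary clauses in $n$ variables has a generalized refutation of length $L$, where $n\le L\le 2^n$, then it has an ordinary resolution refutation of length $(2n/\log L)^{O(\log L)}$. Throughout this range the bound is best possible up to the constant in the exponent. The gain is therefore at most quasi-polynomial, but it can exceed every polynomial. The upper bound rests on a fact about cutting planes: within $L$ steps from ordinary clauses, no resolvent of degree $21\lceil\log_2 L\rceil$ or more can tighten the linear relaxation. We also show that generalized refutations of the pigeonhole problem are exponentially long even if each hole is described by a single cardinality constraint, and that Hooker's cutting plane algorithm needs exponentially many cuts on the ordinary form of that problem.

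**Keywords**

Propositional logic, resolution, cardinality constraints, cutting planes, proof complexity.

## 0. Introduction

A completeness theorem promises that a method of inference will reach its conclusion, but it does not say when. Thirty years separate Quine's completeness theorem for resolution [11] from Haken's discovery [7] that resolution takes exponentially long to see that $N+1$ pigeons do not fit into $N$ holes. Cook, Coullard and Turán [4] showed that cutting planes establish the same fact quickly. The contrast has become a standard argument for reasoning with constraints that can count [5].

Hooker [9] found a calculus that lies between the two methods. Its formulae say that at least $\beta$ of certain literals are true. It has two rules, a cancellation sum and a circulant sum, which together yield every prime implication of this form. His paper ends by naming the pigeonhole problems as a case that calls for stronger cuts than ordinary resolvents. It is natural to ask where, in the exponential gap between resolution and cutting planes, his calculus falls. The question does not appear to have been studied.

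Two lines of work come close to it. The name "generalized resolution" is now often given to a different system, cancelling addition with saturation, which is known to be no stronger than resolution on ordinary clauses; see Vinyals et al. [13]. That system has no circulant sum, and the circulant sum is the rule that raises degrees. Goerdt [6] studied cutting plane proofs whose inequalities, written over literals, have right-hand sides at most $d$. Hirsch and Nikolenko [8] simulated such a proof of length $L$ by a resolution proof of length $O(L\binom{n}{d-1}64^d)$, for $d\le n/2$. There the bound on the degree is a hypothesis. In Hooker's calculus the degree may be as large as $n$, and one clause may stand for exponentially many ordinary ones.

We will show that no such hypothesis is needed. Starting from ordinary clauses, a derivation of length $L$ can make no real use of degrees above $O(\log L)$ (theorem 1). This yields a quasi-polynomial simulation by ordinary resolution (theorem 2), and it extends the length–width relation of Ben-Sasson and Wigderson [2] to generalized resolution (theorem 3). We will then show that clauses of logarithmic degree can be put to full use, so that the simulation is optimal up to a constant in the exponent (theorem 4). In particular, generalized proofs of polynomial length can always be replaced by ordinary proofs of length $n^{O(\log n)}$, and sometimes by none shorter than $n^{\Omega(\log n)}$. We end with the pigeonhole problem (theorem 5).

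## 1. Clauses and derivations

We write a *clause* as a pair $(A,\beta)$, where $A$ is a set of literals containing no complementary pair and the *degree* $\beta$ is a positive integer. It asserts that at least $\beta$ members of $A$ are true. We permit $\beta>|A|$, in which case the clause is *inconsistent*. An ordinary clause, or *1-clause*, is identified with its set of literals. Logarithms are to base 2.

At a point $y\in[0,1]^n$, the literals $x_j$ and $\neg x_j$ have truth values $y_j$ and $1-y_j$. We write $y(A)$ for the sum of the truth values of the members of $A$, and say that $y$ *satisfies* $(A,\beta)$ if $y(A)\ge\beta$. A clause $(B,\gamma)$ *dominates* $(A,\beta)$ if

$$\gamma-|B\setminus A|\ge\beta. \tag{1}$$

For consistent clauses this is the same as logical implication [9, lemma 1]. Domination is transitive, and a point of $[0,1]^n$ that satisfies a clause satisfies every clause it dominates. A *reduction* of a clause is obtained by deleting some literals and lowering the degree by their number.

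A *derivation* from a set $S$ of *premises* is a sequence of clauses, called *lines*. Let us say that a clause is *available* at a given place if some earlier line dominates it. Each line $(A,\beta)$ must be justified in one of three ways.

(i) It is a premise, or it is available.

(ii) *Cancellation.* There is a nonempty set $X$ of literals, on distinct variables not occurring in $A$, such that clauses $(A\cup X,\gamma_1)$ and $(A\cup\neg X,\gamma_2)$ are available and
$$\gamma_1+\gamma_2-|X|\ge 2\beta-1. \tag{2}$$
Here $\neg X$ is the set of negations of members of $X$.

(iii) *Circulant summation.* We have $\beta\ge2$, and there is a nonempty $J\subseteq A$ such that $(J\setminus\{\ell\},\beta-1)$ is available for every $\ell\in J$.

The *length* of a derivation is its number of lines. A *refutation* is a derivation that ends in an inconsistent clause.

These rules are sound, and every resolvent of [9] is an instance of (ii) or (iii). Hooker's own rules are somewhat narrower. In particular, he cancels reductions of equal degree, and he places a sign condition on the literals deleted from the parents of a circulant sum. Our limitations are proved for the wider rules and our short proofs use the narrower ones, so that the theorems hold for both.

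An *ordinary refutation* is a sequence of 1-clauses ending in the empty clause, each of which is a premise, the ordinary resolvent of two earlier ones, or a superset of an earlier one. Its *width* is the size of its largest clause. It is well known that allowing supersets changes neither the least length nor the least width.

We will need to fix the values of some variables in a derivation. Given a partial assignment, let $A'$ be the set of unassigned literals of $A$, and let $\tau(A)$ be the number of its true literals. The *restriction* of $(A,\beta)$ is $(A',\beta-\tau(A))$. It is discarded if its degree is not positive.

**LEMMA 1**

Restrict every line of a derivation from $S$, stopping at the first inconsistent restriction if there is one. The result is a derivation from the restrictions of the clauses of $S$.

*Proof*

We have $\tau(B)-\tau(A)+|B'\setminus A'|\le|B\setminus A|$. Restriction therefore preserves (1), and an available clause that is not discarded remains available. This takes care of (i). Now let $(A,\beta)$ be a line with $\beta'=\beta-\tau(A)\ge1$.

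Suppose it comes from (ii). Since $\tau(X)+\tau(\neg X)=|X|-|X'|$, the restricted degrees satisfy $\gamma_1'+\gamma_2'-|X'|\ge2\beta'-1$. If $X'$ is empty, or if some $\gamma_i'\le0$, one of the two restrictions dominates $(A',\beta')$. Otherwise (ii) applies.

Suppose it comes from (iii). If $J$ has a true literal $\ell$, the restriction of $(J\setminus\{\ell\},\beta-1)$ dominates $(A',\beta')$. If not, the available clauses restrict to $(J'\setminus\{\ell\},\beta-1)$. The set $J'$ is nonempty, since otherwise an earlier restricted line would be inconsistent. These clauses dominate $(A',\beta')$ when $\tau(A)\ge1$, and they yield it by (iii) when $\tau(A)=0$. □

## 2. Clauses of high degree

In this section and the next two, we consider a derivation of length at most $L$, where $L\ge2$, from premises of degree at most $b$. We put

$$r=\lceil\log L\rceil,\qquad d=\max\{b,16r\},\qquad D=d+5r. \tag{3}$$

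Thus $D=21\lceil\log L\rceil$ when the premises are 1-clauses.

A circulant sum has, for any literal we care to name, a parent that does without that literal. Cancellation does not spoil this property, as the following lemma shows.

**LEMMA 2**

Let $W$ be a set of literals with no complementary pair, and let $\delta\ge b$ be an integer. If some line $(A,\beta)$ has $\beta-|A\cap W|\ge\delta$, then some line of degree exactly $\delta$ contains no member of $W$.

*Proof*

Call $\beta-|A\cap W|$ the *margin* of $(A,\beta)$. By (1), the margin of a clause is at least that of any clause it dominates. Let $(B,\gamma)$ be the first line with margin at least $\delta$. Every clause available at that place has margin at most $\delta-1$. It suffices to show that $\gamma\le\delta$, for then $\gamma=\delta$ and $B\cap W=\emptyset$.

The line is not itself available. Nor does it come from (ii). Indeed, $|X\cap W|+|\neg X\cap W|\le|X|$, so that by (2) the two available clauses would have margins summing to at least $2\delta-1$.

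If the line is a premise, then $\gamma\le b\le\delta$. Suppose finally that it comes from (iii). If $J$ contained some $\ell\in W$, the clause $(J\setminus\{\ell\},\gamma-1)$ would have margin at least $\delta$. Hence $J\cap W=\emptyset$. The clauses $(J\setminus\{\ell\},\gamma-1)$ then have margin $\gamma-1$, and so $\gamma\le\delta$. □

As an example, suppose we wish to derive $x_1+\dots+x_n\ge n$ from the premises $x_j\ge1$. Take any nonempty set $U$ of variables, and let $W$ consist of the other positive literals. Lemma 2 gives a line of degree $|U|$ whose positive literals lie in $U$. This line must hold at $(1,\dots,1)$, so its positive literals are exactly $U$. Even this obvious inference therefore takes $2^n-1$ lines.

A short derivation can thus reach a high degree only by asserting much less than is true. The next lemma measures how much less. Its halving argument follows the one Stoeckl [12] used to bound the memory needed to find an item missing from a data stream.

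**LEMMA 3**

Let $x$ be a binary point, $\delta\ge b$ an integer, and $\theta>0$. If $x(B)\ge\theta$ for every line $(B,\delta)$ of degree $\delta$, then $x(A)\ge2\theta$ for every line $(A,\beta)$ with $\beta\ge\delta+r$.

*Proof*

Let $T$ be the set of literals true at $x$, and suppose that $|A\cap T|<2\theta$. Consider the lines $(B,\delta)$ with $B\cap T\subseteq A$. Each contains more than half of $A\cap T$.

Some set $R\subseteq A\cap T$ of at most $r$ literals meets all of these lines. If there are none, we take $R=\emptyset$. Otherwise we draw $r$ members of $A\cap T$ independently and uniformly, and note that each line is missed with probability less than $2^{-r}\le1/L$.

Now put $W=(T\setminus A)\cup R$. Since $\beta-|A\cap W|\ge\delta$, lemma 2 gives a line $(B,\delta)$ disjoint from $W$. This line has $B\cap T\subseteq A$ and misses $R$, a contradiction. □

## 3. Separating cuts

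By lemma 3, the number of true literals in a line grows exponentially with its degree, while the number demanded grows only linearly. Random rounding carries this observation over to fractional points.

**THEOREM 1**

Let $d$ and $D$ be as in (3). If a point $y\in[0,1]^n$ violates a line of degree at least $D$, then some earlier line $(B,d)$ has $y(B)<d/2$.

*Proof*

Let the violated line be $(A,\beta)$, and delete all later lines. Suppose that $y(B)\ge d/2$ for every line $(B,d)$. Choose a binary point $x$ by setting $x_j=1$ with probability $y_j$, independently for each $j$. For a line $(B,d)$, the value $x(B)$ is a sum of independent binary variables with mean $y(B)$. Chernoff's bound gives

$$\Pr[x(B)<d/4]\le e^{-y(B)/8}\le e^{-d/16}\le e^{-r}.$$

Since $Le^{-r}\le(2/e)^r<3/4$, with probability at least $1/4$ every line $(B,d)$ has $x(B)\ge d/4$.

Put $i=\lfloor(\beta-d)/r\rfloor\ge5$. In the event just described, $i$ applications of lemma 3 give $x(A)\ge2^id/4$. Taking expectations,

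$$y(A)\ge\frac{2^id}{16}\ge\frac{(17+i)d}{16}\ge d+(i+1)r>\beta .$$

So $y$ satisfies $(A,\beta)$, contrary to hypothesis. □

Let us call a line *separating* if some point of $[0,1]^n$ violates it and satisfies all earlier lines. These are the lines that tighten the linear relaxation.

**COROLLARY 1**

A separating line has degree less than $D$. If the premises are 1-clauses, its degree is less than $21\lceil\log L\rceil$.

Only the constant can be improved. Start with the clauses $x_i+x_j\ge1$ on $k\ge3$ variables. Circulant sums yield $(A,|A|-1)$ for every set $A$ of at least two variables, in fewer than $2^k$ lines. The last line has degree $k-1$, and it alone is violated when every $y_j=1-1/(k-1)$.

## 4. Simulation by ordinary resolution

A *shadow* of $(A,\beta)$ is a 1-clause $A\setminus E$ with $E\subseteq A$ and $|E|<\beta$. A clause is logically equivalent to the conjunction of its shadows, and it dominates a 1-clause $F$ exactly when $F$ contains one of them. Let $S^\circ$ be the set of shadows of clauses in $S$. If $S$ consists of 1-clauses, then $S^\circ=S$.

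In the spirit of Hirsch and Nikolenko [8], we will replace a line by ordinary clauses equivalent to it. Theorem 1 allows us to do this only for the *low* lines, those of degree less than $D$.

**THEOREM 2**

Let $S$ be a set of clauses of degree at most $b$ in $n$ variables, with a refutation of length at most $L$. If $D\le n$, then $S^\circ$ has an ordinary refutation of length at most

$$L\,(4en/D)^D,$$

in which each clause consists of a shadow of a low line and at most $2D$ further literals.

*Proof*

For a 1-clause $F$, let $y_F$ be the point that makes the literals of $F$ false and gives all other variables the value $1/2$. We make two observations, valid at any place in the refutation and also after its last line.

(a) *If $y_F$ violates an available clause of degree at least $D$, then $F$ contains a shadow of an earlier low line.* The line dominating that clause is also violated and also has degree at least $D$. By theorem 1, some earlier line $(B,d)$ has $|B\setminus F|/2\le y_F(B)<d/2$. Hence $B\cap F$ is a shadow of $(B,d)$.

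(b) *An available 1-clause $F$ contains a shadow of an earlier low line.* This is clear if the line dominating $F$ is low. Otherwise (a) applies, since $y_F$ violates $F$ and hence that line.

We now take the low lines in order and derive all their shadows. Let $F=A\setminus E$ be a shadow of the low line $(A,\beta)$.

If the line is a premise, then $F\in S^\circ$. If the line is available, so is $F$, and by (b) it is a superset of a clause already derived. If the line comes from (iii), choose $\ell\in J$, taking $\ell\in E$ if possible. At most $\beta-2$ members of $J\setminus\{\ell\}$ then lie outside $F$. So $F$ is again available, and (b) applies.

Suppose the line comes from (ii). By (2),

$$y_F(A\cup X)=y_F(A\cup\neg X)=\frac{|E|+|X|}{2}<\frac{2\beta-1+|X|}{2}\le\max\{\gamma_1,\gamma_2\}.$$

If $|X|\ge2D-1$, the right-hand side is at least $D$, and (a) supplies $F$.

Assume therefore that $|X|\le2D-2$. Let $Z$ contain exactly one of $\ell,\neg\ell$ for each $\ell\in X$. The two integers

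$$\gamma_1-|(A\cup X)\setminus(F\cup Z)|,\qquad \gamma_2-|(A\cup\neg X)\setminus(F\cup Z)|$$

have sum $\gamma_1+\gamma_2-|X|-2|E|\ge1$. One of them is positive, so $F\cup Z$ is available, and by (b) we may write it down. Resolving these $2^{|X|}$ clauses on the variables of $X$ in turn yields $F$. Fewer than $4^D$ clauses are used.

The last line dominates the empty clause, which by (b) is therefore a shadow of a low line. Finally, each low line has at most $\sum_{i<D}\binom ni\le(en/D)^D$ shadows. □

Many lower bounds for resolution are obtained from lower bounds on width. The special form of the refutation just constructed lets us transfer these without paying for the simulation. We use the argument of Ben-Sasson and Wigderson [2], with clauses weighted according to their degrees.

**THEOREM 3**

Let $S$ be a set of clauses in $n$ variables, each with at most $k$ literals and degree at most $b$. If $S$ has a refutation of length at most $L$, then $S^\circ$ has an ordinary refutation of width at most

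$$k+8\sqrt{nD}=k+O\big(\sqrt{n(b+\log L)}\big).$$

*Proof*

Width $n$ always suffices, so we may assume $D\le n$. Put $w=\sqrt{nD}$. Define the *weight* $\Pi$ of a list of clauses to be the sum of $2^\beta$ over its members $(A,\beta)$ with $|A|>w$. Say that the list *covers* an ordinary refutation if each clause of the refutation consists of a shadow of a member of the list and at most $2D$ further literals.

Covering is preserved when we fix a variable and restrict both the list and the refutation. For if a shadow $A\setminus E$ is not satisfied, any true literal of $A$ lies in $E$.

We claim the following. Suppose a set of 1-clauses, of size at most $k$ and in at most $n$ variables, has an ordinary refutation covered by a list of weight $\Pi$. If $q\ge0$ is an integer with $\Pi(1-w/4n)^q<1$, then the set has an ordinary refutation of width at most $u=k+w+2D+q$.

We use induction on the number of variables. If $\Pi=0$, the given refutation will do. Otherwise $q\ge1$, and some literal $\ell$ occurs in members that account for at least a fraction $w/2n$ of the weight. Making $\ell$ true at least halves their contribution, so the weight falls to at most $\Pi(1-w/4n)$. Making $\ell$ false does not increase the weight. By induction, the two restricted sets have refutations of width at most $u-1$ and $u$, respectively. Restoring $\neg\ell$ to the first, we derive $\{\neg\ell\}$ in width at most $u$. We use this clause to remove $\ell$ from the premises, and then append the second refutation. This proves the claim.

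The low lines cover the refutation of theorem 2, and their weight is less than $2^{D+r}<e^D$. We may therefore take $q=\lceil4w\rceil$. Since $1\le D\le w$, we get $u\le k+8w$. □

In particular, 1-clauses of bounded size that require width $\Omega(n)$ require generalized refutations of length $2^{\Omega(n)}$.

## 5. Short proofs by circulant summation

One might now suspect that circulant sums accomplish nothing at all. We show that they can accomplish about as much as theorem 2 allows.

Suppose we know that each of several disjoint groups of variables contains a true variable. The statement that *some group contains two* is then a single clause, namely that the number of true variables exceeds the number of groups. Its expression by 1-clauses is very long. We will design a problem whose refutation must pass through statements of this kind.

Let $\Phi$ be an unsatisfiable set of nonempty 1-clauses, each with at most three literals, in variables $z_1,\dots,z_t$. Let $h\ge2$ be an integer and $m=h^2$. For each of the $2t$ literals $u$ on these variables, introduce a group $G_u$ of $m$ new variables. For a set $M$ of such literals, let $G_M$ be the union of their groups. We think of $u$ as true when $G_u$ has at least two true variables. The system $S(\Phi,h)$ consists of the following 1-clauses:

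$$G_u,\quad\text{for each literal } u; \tag{4}$$

$$\{\neg g,\neg g',\neg v,\neg v'\},\quad\text{for each } i,\ \text{distinct } g,g'\in G_{z_i},\ \text{and distinct } v,v'\in G_{\neg z_i}; \tag{5}$$

$$G_K\setminus P,\quad\text{for each } K\in\Phi \text{ and each } P \text{ consisting of one variable from every } G_u,\ u\in K. \tag{6}$$

**LEMMA 4**

$S(\Phi,h)$ has a refutation of length $O(4^tm^4)$ that uses only the resolvents of [9], the last of them being the empty clause.

*Proof*

Let $M$ range over the $3^t$ sets of literals on $z_1,\dots,z_t$ that have no complementary pair. Every circulant sum below has $J=A$, and its parents are lines of degree $\beta-1$ whose literals lie in $A$. Nothing is deleted from the parents, so Hooker's sign condition is vacuous. We need only exhibit, for each literal of $A$, a parent that omits it.

*Step 1.* For nonempty $M$, derive
$$(G_M,\,|M|). \tag{7}$$
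When $|M|=1$ this is (4). Otherwise it is the circulant resolvent of the clauses (7) for the sets $M\setminus\{u\}$.

*Step 2.* Let $K\in\Phi$ and $K\subseteq M$, and let $P\subseteq G_K$ have at most one variable in each group. Derive
$$(G_M\setminus P,\ |M|-|P|+1) \tag{8}$$
in order of increasing degree. If the degree is 1, then $M=K$ and (8) is a premise (6). Otherwise let $g\in G_u\setminus P$ with $u\in M$. We find a parent omitting $g$ as follows.

- If $P$ meets $G_u$, take (7) for the set of those members of $M$ whose groups miss $P$.
- If $u\in K$ and $P$ misses $G_u$, take (8) with $P\cup\{g\}$ in place of $P$.
- If $u\notin K$, take (8) with $M\setminus\{u\}$ in place of $M$.

Each of these has degree $|M|-|P|$, as required. Setting $P=\emptyset$, we have obtained
$$U(M)=(G_M,\,|M|+1)$$
whenever $M$ contains a clause of $\Phi$. Since $\Phi$ is unsatisfiable, this includes every $M$ of size $t$.

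*Step 3.* Let $C$ be a premise (5) for $z_i$, and suppose $M$ contains neither $z_i$ nor $\neg z_i$. Derive $(G_M\cup C,\,|M|+1)$. For $M=\emptyset$ it is $C$ itself. Otherwise its parents are (7) and the clauses $(G_{M\setminus\{u\}}\cup C,\,|M|)$ for $u\in M$.

*Step 4.* Suppose $M$ does not mention the variable $z$. We derive $U(M)$ from $U(M\cup\{z\})$ and $U(M\cup\{\neg z\})$.

For a 1-clause $C$ on the variables of $G_z\cup G_{\neg z}$, put $C^+=(G_M\cup C,\,|M|+1)$. If $C$ is the ordinary resolvent of $C_1$ and $C_2$, then $C^+$ is the cancellation resolvent of $C_1^+$ and $C_2^+$. The clauses $(G_z\setminus\{g\})^+$ and $(G_{\neg z}\setminus\{v\})^+$ are reductions of the two given clauses, and step 3 supplies $C^+$ for the premises (5). Since $U(M)=\emptyset^+$, it suffices to give an ordinary refutation of the clauses $G_z\setminus\{g\}$, $G_{\neg z}\setminus\{v\}$ and (5).

Suppose that for a group $G$ we have all the clauses $G\setminus\{g\}$ and $H\cup\{\neg g,\neg g'\}$, where $g,g'\in G$ are distinct. Resolving $G\setminus\{g\}$ successively with $H\cup\{\neg g,\neg g'\}$ for all $g'\ne g$ gives $H\cup\{\neg g\}$. Resolving the clauses so obtained with one $G\setminus\{g\}$ gives $H$. This takes $O(m^2)$ steps. We do it with $G=G_z$ for each $H=\{\neg v,\neg v'\}$, and then with $G=G_{\neg z}$ and $H=\emptyset$. The total is $O(m^4)$.

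Eliminating $z_t,\dots,z_1$ in turn takes fewer than $2^t$ uses of step 4 and ends with $U(\emptyset)$, the empty clause. Since $|\Phi|=O(t^3)$, the whole refutation has $O(t^33^tm^4)=O(4^tm^4)$ lines. □

The construction can also be phrased as an inference from a consistent system, which is the setting of [9]. Add a new literal $x_0$ to (5) and (6). The same steps then derive $x_0\ge1$, because each circulant sum in steps 2 and 3 can take a clause (7) as the parent that omits $x_0$.

## 6. Proof of optimality

We now show that ordinary resolution cannot imitate the foregoing proof cheaply. We fix most of the variables at random, so that the surviving clauses of a short refutation become narrow. The method is standard, and our use of it is closest to that of Atserias, Lauria and Nordström [1].

**LEMMA 5**

If every ordinary refutation of $\Phi$ has width at least $w$, then every ordinary refutation of $S(\Phi,h)$ has length at least $h^w/4^t$.

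*Proof*

Independently in each group $G_u$, choose a uniformly random subset $V_u$ of size $h$ and a uniformly random $p_u\in V_u$. Set $p_u=1$, set the variables outside $V_u$ to 0, and leave $Q_u=V_u\setminus\{p_u\}$ unassigned. Note that $Q_u\ne\emptyset$.

Call $G_u$ *active* in a 1-clause $C$ if no literal of $C$ on this group is made true, and either $Q_u\subseteq C$ or $\neg g\in C$ for some $g\in Q_u$. This has probability at most $1/h$. For if $C$ contains some $\neg g$ with $g\in G_u$, activity requires $g\in V_u$, which has probability $h/m=1/h$. If $C$ contains no such literal, activity requires $V_u\setminus C=\{p_u\}$, and for each $V_u$ at most one of the $h$ choices of $p_u$ achieves this.

By independence, $C$ has $w$ or more active groups with probability at most $4^th^{-w}$. Suppose a refutation is shorter than $h^w/4^t$. We can then fix the assignment so that each of its clauses has fewer than $w$ active groups.

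For each clause $C$ that the assignment does not satisfy, define a set of literals on $z_1,\dots,z_t$ by

$$C^*=\{u: Q_u\subseteq C\}\cup\{\neg u:\ \neg g\in C\text{ for some } g\in Q_u\}.$$

Only active groups contribute, and each contributes one literal, so $|C^*|<w$. We claim that either $C^*$ contains a complementary pair, or it can be derived from $\Phi$ in width less than $w$. We proceed along the refutation.

The premises (4) are satisfied. An unsatisfied premise (5) has $g,g'\in V_{z_i}$ and $v,v'\in V_{\neg z_i}$. At least one of each pair is unassigned, so $C^*$ contains both $z_i$ and $\neg z_i$. An unsatisfied premise (6) has $P=\{p_u:u\in K\}$, so $C^*=K$.

Now let $C$ be an unsatisfied derived clause, and suppose $C^*$ has no complementary pair. If $C$ is a superset of an earlier clause, or a resolvent on an assigned variable, it has an unsatisfied parent $C_1$ with $C_1^*\subseteq C^*$, and we are done. Otherwise $C$ is a resolvent on some $g\in Q_u$. Its parents are both unsatisfied, and

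$$C_1^*\subseteq C^*\cup\{u\},\qquad C_2^*\subseteq C^*\cup\{\neg u\}.$$

If either set lies in $C^*$, we are again done. If neither does, then $C^*$ contains neither $u$ nor $\neg u$. Both sets are then free of complementary pairs, and their resolvent lies in $C^*$. This proves the claim.

Applied to the empty clause, the claim gives a refutation of $\Phi$ of width less than $w$, contrary to hypothesis. □

We can now state the main result. Let $\rho(n,L)$ be the least number such that every set of 1-clauses in at most $n$ variables with a generalized refutation of length at most $L$ has an ordinary refutation of length at most $\rho(n,L)$.

**THEOREM 4**

There are constants $c_1,c_2>0$ such that, for all sufficiently large $n$ and all $L$ with $n\le L\le2^n$,

$$\left(\frac{2n}{\log L}\right)^{c_1\log L}\le\ \rho(n,L)\ \le\left(\frac{2n}{\log L}\right)^{c_2\log L}.$$

*Proof*

Put $\lambda=\log L$ and $\nu=n/\lambda$, so that $1\le\nu\le L$ and $21\lambda\le D\le42\lambda$. If $D\le n$, theorem 2 gives length at most $2^\lambda\nu^{42\lambda}$. If $D>n$, we use the fact that any unsatisfiable set of 1-clauses has an ordinary refutation of length at most $2^{n+1}\le2^{42\lambda}$. This proves the upper bound.

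For the lower bound we use a known consequence of the results on random formulae in [2,3]. There is an $\epsilon\in(0,1)$ such that, for every large $t$, some unsatisfiable set $\Phi$ of three-literal clauses in $t$ variables requires ordinary refutations of width at least $\epsilon t$ and length at least $2^{\epsilon t}$. Take $t=\lfloor\lambda/4\rfloor$ and $h=\lfloor\nu^{1/32}\rfloor$.

Suppose first that $h^\epsilon\ge16$. The system $S(\Phi,h)$ has $2th^2\le n$ variables. By lemma 4 it has a refutation of length $O(4^th^8)=O(L^{3/4})$, which is at most $L$ for large $n$. By lemma 5 its ordinary refutations have length at least

$$h^{\epsilon t}/4^t\ge h^{\epsilon t/2}=(2\nu)^{\Omega(\lambda)}.$$

If $h^\epsilon<16$, then $\nu$ is bounded by a constant, and $\Phi$ itself will serve. It has a refutation of length at most $2^{t+1}\le L$, and its ordinary refutations have length at least $2^{\epsilon t}=(2\nu)^{\Omega(\lambda)}$. □

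**COROLLARY 2**

On 1-clauses, ordinary resolution simulates generalized resolution quasi-polynomially but not polynomially. For each fixed $a\ge1$, we have $\rho(n,n^a)=n^{\Theta(\log n)}$.

## 7. The pigeonhole problem

We return to the example with which Hooker's paper closes. Let $x_{ij}$ say that pigeon $i$ sits in hole $j$, where there are $N+1$ pigeons and $N$ holes. Each pigeon gives the clause $\sum_jx_{ij}\ge1$. In the *ordinary form* of the problem we add the 1-clauses $\{\neg x_{ij},\neg x_{i'j}\}$ for $i\ne i'$. In the *compact form* we add instead one clause of degree $N$ for each hole, $\sum_i(1-x_{ij})\ge N$.

Theorem 2 says nothing useful about the compact form, whose premises already have high degree. We therefore lower their degree by fixing variables. A *listed problem*, in either form, has at most $N+1$ pigeons, each with a list of at least $N/2$ of the $N$ holes. It is obtained by setting to 0 all variables other than those pairing these pigeons with holes on their lists, and omitting the clauses $\sum_jx_{ij}\ge1$ of any other pigeons.

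**LEMMA 6**

There is a constant $c>0$ such that, for large $N$, no listed problem in either form has a refutation of length at most $2^{cN}$.

*Proof*

Let each pigeon draw eight holes from its list, independently and uniformly. Among the $8s$ draws of a given set of $s$ pigeons, each repeats an earlier one with conditional probability at most $16s/N$. The probability that some $s$ pigeons draw fewer than $5s$ distinct holes is thus at most

$$\binom{N+1}{s}2^{8s}\left(\frac{16s}{N}\right)^{3s}\le\left(2^{21}e\,\frac{s^2}{N^2}\right)^s\le4^{-s},$$

provided $s\le s_0=\lfloor2^{-13}N\rfloor$. These bounds sum to less than $1/3$. A given hole is drawn $a=\lceil\sqrt N\rceil$ or more times with probability at most $32^a/a!=o(1/N)$.

We can therefore fix the draws so that no hole is drawn more than $\sqrt N$ times, and any $s\le s_0$ pigeons draw at least $5s$ holes. As they make only $8s$ draws, at least $2s$ of these holes are drawn by exactly one of them.

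Set to 0 every variable whose pair was not drawn. By lemma 1, a refutation of length $L$ becomes a refutation, of length at most $L$, of a system $S$ with at most $8(N+1)$ variables. The clauses of $S$ have size and degree at most $\sqrt N$. In either form, $S^\circ$ consists of the ordinary pigeonhole clauses on the graph of draws, together with supersets of them.

Ben-Sasson and Wigderson [2] proved that if every set of $s\le s_0$ pigeons has at least $2s$ holes adjacent to exactly one of its members, then any ordinary refutation of these clauses has width at least $s_0$. Theorem 3 now gives

$$s_0\le\sqrt N+O\Big(\sqrt{N(\sqrt N+\log L)}\Big),$$

and so $\log L=\Omega(N)$. □

A cutting plane algorithm need not derive an inconsistent clause. It may stop as soon as the linear relaxation becomes infeasible. The second part of our last theorem deals with this possibility.

**THEOREM 5**

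There is a constant $\epsilon>0$ such that the following hold for large $N$.

(a) Every refutation of the pigeonhole problem, in ordinary or compact form, has length greater than $2^{\epsilon N}$.

(b) The point with all $y_{ij}=1/N$ satisfies every line of every derivation of length at most $2^{\epsilon N}$ from the ordinary form.

*Proof*

Take $\epsilon=\min\{c,1/400\}$. Part (a) is lemma 6 with full lists.

For (b), suppose $y$ violates some line, and let $(A,\beta)$ be the first. It is separating, so corollary 1 gives $\beta<21\lceil\epsilon N\rceil\le N/16$. Call a pigeon *heavy* if its literals in $A$ have total truth value at least $1/4$, and *light* otherwise. Since $y(A)<\beta$, fewer than $N/4$ pigeons are heavy. A light pigeon has no negative literal in $A$ and fewer than $N/4$ positive ones.

Place the heavy pigeons in distinct holes uniformly at random, and assign all their variables accordingly. Each of these variables is true with probability $1/N$, so the expected number of literals of $A$ made true is at most $y(A)<\beta$. Fix a placement that makes fewer than $\beta$ true. For each light pigeon $i$, set $x_{ij}=0$ if hole $j$ is occupied or $x_{ij}\in A$.

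Every literal of $A$ is now assigned, and the restriction of $(A,\beta)$ is inconsistent. The restricted premises form a listed problem for the light pigeons, since each keeps at least $N/2$ holes. By lemma 1 this problem has a refutation of length at most $2^{cN}$, contrary to lemma 6. □

To pose the problem for the cutting plane algorithm of [9, sect. 10], one adds an artificial literal $x_0$ to each clause of the ordinary form and asks whether $x_0\ge1$ follows. By lemma 1 and theorem 5(b), the point with $x_0=0$ and all $x_{ij}=1/N$ remains feasible until $2^{\Omega(N)}$ cuts have been generated. Until then the algorithm cannot confirm the implication, however the resolvents are chosen and however many literals are allowed in a circulant sum.

The difficulty lies in the rules, and cardinality clauses themselves are expressive enough. In the compact form, the pigeon clauses add up to a clause asserting that at least $N+1$ variables are true. The hole clauses add up to one asserting that at least $N^2$ are false. A single use of rule (ii) refutes this pair. Thus a rule for adding two clauses on disjoint variables, which is superfluous for completeness, reduces the length of a refutation from $2^{\Omega(N)}$ to $O(N)$.

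Our arguments use the fact that all coefficients are $0$ or $\pm1$. They do not cover Hooker's later extension of the calculus to arbitrary 0-1 inequalities [10], and we do not know whether an analogue of theorem 4 holds there.
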